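# Stability of Bagging with Repeated Points: Sharp Constants and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Elisseeff, Evgeniou and Pontil (2005) bounded the stability of bagging for base algorithms that ignore repeated copies of a point, and asked what happens when the copies count. We answer this question for deterministic symmetric base algorithms with bounded predictions. Stability under the data distribution alone then gives no guarantee. If the base algorithm has stability $K/n$ on $n$ points under every distribution, their bound must be multiplied by $e(e-1)\approx4.67$ for hypothesis stability and, asymptotically, by $e-1$ for pointwise hypothesis stability. We construct examples showing that neither constant can be lowered, whatever the number of bags. We also construct an algorithm that generalizes at the test-set rate under every distribution but overfits by a constant once bagged. Finally, we consider resampling with independent, identically distributed multiplicities that have finite mean and may be zero. Such a scheme preserves vanishing stability if and only if its size-biased multiplicity, minus one, is mixed Poisson. Every other such scheme turns some exponentially stable algorithm into one with a constant generalization gap.

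**Keywords:** stability, bagging, bootstrap methods, lower bounds, Good–Turing estimates, mixed Poisson distributions.

## 1. Introduction

Bagging (Breiman, 1996) averages the outputs of a base algorithm over several bootstrap samples. Elisseeff et al. (2005) showed that the average inherits the stability of the base algorithm, and deduced bounds on its generalization error. Their proof requires each bootstrap sample to be stripped of repetitions, so that it becomes a smaller i.i.d. sample. In Section 4.1 they leave open the case in which repetitions are kept, which is how bagging is normally run.

Two later lines of work allow repetitions. Soloff et al. (2024) prove that bagging stabilizes any bounded algorithm; see also Barber and Samworth (2026). With $m$ points and $T$ bags, their perturbation bound has order $m^{-1/2}+T^{-1/2}$ at fixed confidence, so it does not recover the rate $1/m$ of a stable base algorithm. Christmann and Lei (2024) and the preprint *Bootstrap Methods* (2026) handle repetitions through argument stability, for learners such as stochastic gradient methods and regularized risk minimizers.

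Hypothesis stability raises a different difficulty. It constrains an algorithm only on average over i.i.d. samples, and a bootstrap sample is not an i.i.d. sample from the data distribution. To our knowledge the question has remained open in this case.

We determine how far the bound of Elisseeff et al. extends. Suppose that the loss is 1-Lipschitz and that the base algorithm has stability $K/n$ under every distribution. The worst-case stability of bagging is then as follows, up to a factor $1+o(1)$ and with the supremum taken over $K$ as well.

| Notion | Copies discarded (known bound) | Copies kept (optimal constant) |
|---|---|---|
| Hypothesis stability | $K/m$ | $e(e-1)K/m$ |
| Pointwise hypothesis stability | $K/m$ | $(e-1)K/m$ |

The assumption cannot be replaced by stability under one distribution, or by generalization under all distributions. The conclusion also depends on the Poisson shape of the bootstrap multiplicities. For instance, it fails completely if Poisson multiplicities are capped at any fixed value above one.

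Section 2 fixes notation and recalls the known bounds. Section 3 treats the ordinary bootstrap, with upper bounds in Theorems 4 and 6 and constructions in Theorems 5, 7 and 8. Section 4 treats other resampling schemes. The two longest proofs are in the appendices.

## 2. Stability of Bagging without Repeated Points

### 2.1 Basic Notation

Points are pairs $z=(x,y)$ in a standard Borel space. A *base algorithm* maps each finite multiset $S$ of points, measurably, to a function $f_S$ with values in $[-1,1]$. It is thus deterministic and symmetric. We write multisets additively, so $S-z$ has one copy of $z$ fewer than $S$. Let $N_j(S)$ be the number of distinct points that occur exactly $j$ times in $S$. A point that occurs once is a *singleton*.

The loss $\ell(f,z)$ lies in $[0,M]$ and is $B$-Lipschitz in $f(x)$. The training set $\mathcal D=(z_1,\dots,z_m)$, with $m\ge2$, is drawn i.i.d. from $P$. The expected, empirical and leave-one-out errors are $R_{gen}$, $R_{emp}$ and $R_{loo}$. We call $R_{gen}-R_{emp}$ the *gap*.

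All our counterexamples use $x\in[0,1]$, $y\in\{-1,1\}$ and
$$\ell(f,z)=|y-f(x)|=1-yf(x),$$
so that $B=1$. Under the distribution $P_0$, the input is uniform and the label is an independent fair sign. Every predictor has $R_{gen}=1$ under $P_0$.

A *resampling scheme* draws an exchangeable vector $\mathbf r=(W_1,\dots,W_m)$ of nonnegative integers, independently of $\mathcal D$, and forms the bag $\mathcal D(\mathbf r)=\sum_iW_iz_i$. Bagging uses $T$ independent draws:
$$F_{\mathcal D}=\frac1T\sum_{t=1}^Tf_{\mathcal D(\mathbf r_t)}.$$
The *bootstrap* is the scheme that samples $m$ indices uniformly with replacement.

**Definition 1 (Limiting law)** *Let $w=(w_j)_{j\ge0}$ be a probability distribution with mean $\lambda\in(0,\infty)$. A scheme has limiting law $w$ if, in probability as $m\to\infty$,*
$$\frac1m\sum_iW_i\to\lambda\qquad\text{and}\qquad\frac1m\#\{i:W_i=j\}\to w_j\quad\text{for every }j.$$

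By exchangeability, $\mathbb P(W_1=j)\to w_j$. We write $w_{\ge j}=\sum_{k\ge j}w_k$ and $u_j=jw_j/\lambda$. The bootstrap has limiting law $w_j=e^{-1}/j!$.

### 2.2 Hypothesis Stability

Let $z$ be a fresh point from $P$. Let $\mathcal D^{\setminus1}$ be $\mathcal D$ with $z_1$ deleted, and let $\mathcal D^1$ be $\mathcal D$ with $z_1$ replaced by $z$. As in Elisseeff et al. (2005), the vectors $\mathbf r_t$ are held fixed, so all copies of $z_1$ are deleted or replaced together. The random hypothesis stability of bagging and its pointwise version are
$$\beta_m=\mathbf E\,|\ell(F_{\mathcal D},z)-\ell(F_{\mathcal D^{\setminus1}},z)|,\qquad
\beta'_m=\mathbf E\,|\ell(F_{\mathcal D},z_1)-\ell(F_{\mathcal D^{1}},z_1)|.$$
The expected gap is at most $\beta'_m$, because $z_1$ is independent of $\mathcal D^1$. For every $T$, the triangle inequality gives
$$\beta_m\le B\,\mathbf E|f_{\mathcal D(\mathbf r)}(x)-f_{\mathcal D^{\setminus1}(\mathbf r)}(x)|,\qquad
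\beta'_m\le B\,\mathbf E|f_{\mathcal D(\mathbf r)}(x_1)-f_{\mathcal D^{1}(\mathbf r)}(x_1)|.\tag{1}$$

**Definition 2 (Stability of the base algorithm)** *Let $V$ consist of $n+1$ i.i.d. points from $Q$, and let $a\ne b$ be two positions in $V$. The base algorithm has hypothesis stability $\gamma_n$ under $Q$ if*
$$\mathbf E|f_{V-z_a}(x_a)-f_{V-z_a-z_b}(x_a)|\le\gamma_n.\tag{2}$$
*It has pointwise hypothesis stability $\gamma'_n$ under $Q$ if*
$$\mathbf E|f_{V-z_b}(x_a)-f_{V-z_a}(x_a)|\le\gamma'_n.\tag{3}$$
*Either bound is distribution-free if it holds for all $Q$ and all $n\ge1$.*

These are the usual definitions, with the extra point placed inside $V$. To verify them, we may average over the $(n+1)n$ ordered pairs $(a,b)$.

Distribution-free bounds go back to the early work on stability (Devroye and Wagner, 1979). As a simple instance, fix a partition of the inputs and predict the mean label in the cell of $x$, or zero if that cell is empty. For labels in $[-1,1]$, a cell containing $k$ points of $V$ contributes at most $2k$ to the sum over pairs in (2). Hence $\gamma_n=2/n$ is valid. This rule counts copies and is not uniformly stable.

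**Theorem 3 (Elisseeff et al., 2005, Theorems 9 and 12 and Proposition 4.1)** *With probability at least $1-\delta$,*
$$R_{gen}\le R_{loo}+\sqrt{\frac{2M^2+12Mm\beta_m}{m\delta}}.\tag{4}$$
*The same holds with $R_{emp}$ and $\beta'_m$ in place of $R_{loo}$ and $\beta_m$. If the base algorithm discards repeated copies and has hypothesis stability $\gamma_n$ under $P$, then for the bootstrap*
$$\beta_m\le B\sum_{k=1}^m\frac{k\gamma_k}{m}\,\mathbb P(\text{a bag has }k\text{ distinct indices}),\tag{5}$$
*and likewise for $\beta'_m$ and $\gamma'_n$.*

When $\gamma_n=K/n$, the right side of (5) is $BK/m$.

## 3. Stability of Bagging with Repeated Points

### 3.1 Informal Reasoning

We first check that stability under $P$ alone is of no use. Define
$$h_S(x)=\mathbf 1\{(x,1)\in S\}-\mathbf 1\{(x,-1)\in S\}.$$
Let $\varphi_S(x)=h_S(x)$ if $x$ is an input in $S$. Otherwise let $\varphi_S(x)$ be the product of the labels of the distinct points of $S$.

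**Example 1 (One distribution is not enough)** Consider a scheme with limiting law $w$, where $w_0>0$. Suppose that, under $P_0$ and with probability tending to one, $f_S=\varphi_S$ for both $S=\mathcal D(\mathbf r)$ and $S=\mathcal D^{\setminus1}(\mathbf r)$. Then
$$\mathbf E[R_{gen}-R_{emp}]\to1-w_0\ \text{ uniformly in }T,\qquad
\liminf_m\beta_m\ge(1-w_0)w_0^{T-1}\ \text{ for fixed }T.\tag{6}$$
For the first claim, the expected gap equals $\mathbf E[y_1f_{\mathcal D(\mathbf r)}(x_1)]$. The rule $\varphi$ predicts $y_1$ when $W_1\ge1$, and is independent of $y_1$ otherwise. For the second claim, consider the event that $y_1=-1$ and exactly one bag contains $z_1$. Its probability tends to $T(1-w_0)w_0^{T-1}/2$. On this event, deleting $z_1$ changes the average of the rules $\varphi$ at a fresh input by $2/T$.

Now let $f_S=\varphi_S$ if $S$ contains a repetition, and $f_S=0$ otherwise. Under $P_0$ we have $\gamma_n=\gamma'_n=0$, yet (6) holds for the bootstrap.

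A distribution-free bound excludes this example, since it also applies when $Q$ is the empirical distribution of the data. A bootstrap sample is i.i.d. from that $Q$. The points it omits act as fresh test points, as in out-of-bag estimation (Efron and Tibshirani, 1997).

This observation suggests the constant. A test point from $Q$ is absent from the bag with probability about $1/e$, and a deleted draw is a singleton with probability about $1/e$. An algorithm that reacts only when both events occur is charged a fraction $e^{-2}$ of its reaction in (2). Bagging deletes all copies at once, and so provokes the reaction with probability about $1-1/e$. The ratio of these two probabilities is $e(e-1)$.

### 3.2 Random Hypothesis Stability

**Theorem 4** *Let the base algorithm have distribution-free hypothesis stability $\gamma_n$. For the bootstrap, and for every $P$, $m$ and $T$,*
$$\beta_m\le\frac{B}{m^{m+1}}\sum_{s=1}^m\binom m{s-1}(m+1)^s\gamma_s\le eB\sum_{k=1}^m\frac{\gamma_{m-k+1}}{k!}.\tag{7}$$
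*If $\gamma_n=K/n$, then $\beta_m\le e(e-1)BK/m$.*

**Proof** Let $R_r$ consist of $r$ draws with replacement from $z_2,\dots,z_m$, and put
$$c(r,j)=\mathbf E|f_{R_r+jz_1}(x)-f_{R_r+(j-1)z_1}(x)|.$$
Index 1 occurs $k$ times in a bag with probability $p_k=\binom mk(m-1)^{m-k}/m^m$. We remove its copies one at a time in (1), and group the steps by the size $s$ of the multiset before the step:
$$\frac{\beta_m}{B}\le\sum_{k=1}^mp_k\sum_{j=1}^kc(m-k,j)=\sum_{s=1}^m\sum_{j=1}^sp_{m-s+j}\,c(s-j,j).\tag{8}$$

Next, draw $m+1$ i.i.d. points from $P$ and let $Q$ be their empirical distribution. Sample $s$ training indices and one test index uniformly. Consider the event that the test index differs from every training index and the last training index occurs exactly $j$ times. Its probability is
$$\alpha_{s,j}=\frac m{m+1}\binom{s-1}{j-1}\frac{(m-1)^{s-j}}{(m+1)^{s-1}}.$$
Given this event, the other $s-j$ draws are uniform on the remaining $m-1$ indices. Since the underlying points are i.i.d., deleting the last draw changes the prediction by $c(s-j,j)$ in conditional expectation. Applying (2) to $Q$ and averaging over $Q$ gives
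$$\sum_{j=1}^s\alpha_{s,j}\,c(s-j,j)\le\gamma_s.\tag{9}$$

When $j$ increases by one, the ratio $p_{m-s+j}/\alpha_{s,j}$ is multiplied by $j/(m-s+j+1)<1$. Its maximum is therefore at $j=1$, where it equals $\binom m{s-1}(m+1)^s/m^{m+1}$. Together with (8) and (9), this proves the first inequality in (7). For $s=m-k+1$, the coefficient is at most $(1+1/m)^{m-k+1}/k!\le e/k!$, which proves the second.

Finally, $\binom m{s-1}/s=\binom{m+1}s/(m+1)$, so
$$\sum_{s=1}^m\binom m{s-1}\frac{(m+1)^s}{s}\le\frac{(m+2)^{m+1}-(m+1)^{m+1}}{m+1}=\int_1^2(m+t)^m\,dt\le m^m(e^2-e).$$
This gives the last claim. ■

The matching lower bound holds for general schemes. For a law $w$ with $w_1>0$, define
$$\kappa(w)=\frac{\lambda}{w_1}\ \sup_{j\ge1:\,w_j>0}\ \frac{w_{\ge j}}{jw_j}.\tag{10}$$
For the Poisson law of mean $\lambda$, the ratio inside the supremum is $\sum_{l\ge0}\lambda^l(j-1)!/(j+l)!$, which decreases in $j$. Hence $\kappa=e^\lambda(e^\lambda-1)/\lambda$. In particular, $\kappa=e(e-1)$ for the bootstrap.

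**Theorem 5** *Let a scheme have limiting law $w$ with $w_1>0$, and let $\kappa'<\kappa(w)$. There are a constant $K>0$ and a base algorithm with distribution-free hypothesis stability $K/n$ such that, under $P_0$,*
$$\liminf_{m\to\infty}\ \inf_{T\ge1}\ m\beta_m\ge\kappa'K.$$

The construction uses the frequency estimates of Good (1953) to measure how often the algorithm will be charged in (2), and scales its reaction accordingly.

**Proof** Choose $j\ge1$ with $w_j>0$ and $\lambda w_{\ge j}/(w_1jw_j)>\kappa'$, and let $L>0$. For $S$ of size $n$, put
$$p(S)=\max\Big\{u_1,\frac{N_1(S)+1}{n+1}\Big\},\qquad q(S)=\max\Big\{u_j,\frac{jN_j(S)}{n+1}\Big\},\qquad\theta(S)=\frac{L}{(n+1)p(S)q(S)}.$$
Let $Y(S)$ be the sum of the labels of the distinct points that occur at least $j$ times. Writing $\chi$ for clipping to $[-1,1]$, define
$$f_S(x)=\begin{cases}0&\text{if $x$ is an input in $S$},\\ \chi(\theta(S)Y(S))&\text{otherwise}.\end{cases}$$

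*Stability of the base algorithm.* Deleting one copy changes $N_1$ and $N_j$ by at most one each. Since $p$ and $q$ are bounded below, it changes $\log\theta$ by at most $C/n$, where $C$ depends only on $w$ and $j$. We also have $|\chi(\theta Y)-\chi(\theta'Y)|\le|\log\theta-\log\theta'|$ for every $Y$.

Fix $V$ of size $n+1$ and a position $a$, and put $S=V-z_a$. We sum the difference in (2) over $b$.

If $x_a$ is an input in $S$, the difference vanishes unless $z_b$ is its only occurrence. The sum is then at most 1.

Otherwise $z_a$ is a singleton of $V$, so $N_1(S)+1=N_1(V)$. Deleting $z_b$ changes $Y(S)$ only when $z_b$ has multiplicity exactly $j$, and then by one. The sum is at most
$$C+\theta(S)\,jN_j(S)\le C+\frac L{p(S)}\le C+\frac{L(n+1)}{N_1(V)}.$$
This case occurs for at most $N_1(V)$ positions $a$. The total over all pairs is therefore at most $(n+1)(L+C+1)$. Thus (2) holds for every $Q$ with $\gamma_n=K/n$, where $K=L+C+1$.

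*Stability after bagging.* Under $P_0$, the training and test inputs are almost surely distinct. Let $S=\mathcal D(\mathbf r)$. Since $F_{\mathcal D^{\setminus1}}(x)$ is independent of $y_1$, for every $T$ we have
$$\beta_m=\mathbf E|F_{\mathcal D}(x)-F_{\mathcal D^{\setminus1}}(x)|\ge\mathbf E\big[y_1\big(F_{\mathcal D}(x)-F_{\mathcal D^{\setminus1}}(x)\big)\big]=\mathbf E[y_1f_S(x)].$$
Here $\theta=\theta(S)$ depends only on $\mathbf r$. Write $Y(S)=y_1\mathbf 1\{W_1\ge j\}+Y'$. Averaging over $y_1$ and using that $\chi$ is nondecreasing gives
$$\beta_m\ge\mathbf E\big[\theta\,\mathbf 1\{W_1\ge j\}\,\mathbf 1\{\theta(|Y'|+1)\le1\}\big].$$
In probability, $m\theta\to L/(\lambda u_1u_j)$. Since $\mathbf EY'^2\le m$, the last indicator tends to one in probability. Therefore
$$\liminf_m\inf_Tm\beta_m\ge\frac{Lw_{\ge j}}{\lambda u_1u_j}=L\,\frac{\lambda w_{\ge j}}{w_1jw_j}.$$
For large $L$, this exceeds $\kappa'(L+C+1)$. ■

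### 3.3 Random Pointwise Hypothesis Stability

The bound (5) is the same for both notions of stability. With repetitions, the optimal constants differ.

**Theorem 6** *Let the base algorithm have distribution-free pointwise hypothesis stability $\gamma'_n$. For the bootstrap, and for every $P$, $m$ and $T$, we have $\beta'_m\le eB\gamma'_m$. Moreover, for each $\varepsilon>0$ there are $c>0$ and $m_0$, depending only on $\varepsilon$, such that for $m\ge m_0$,*
$$\beta'_m\le B\big[(1+\varepsilon)(e-1)\gamma'_m+e^{-cm}\big].$$

The proof is in Appendix A. Replacing the copies one at a time gives the constant $e$. To reach $e-1$, we send some replacements along longer routes that borrow copies from other points. The next result shows that no further gain is possible, even for the expected gap.

**Theorem 7** *For every sequence $\gamma'_n\in(0,1/e]$ there is a base algorithm with distribution-free pointwise hypothesis stability $\gamma'_n$ such that, for the bootstrap under $P_0$ and uniformly in $T$,*
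$$\beta'_m\ge\mathbf E[R_{gen}-R_{emp}]=(e-1+o(1))\gamma'_m.$$

**Proof** Put $g_n=\gamma'_n/(1+18/n)$. Let $f_\emptyset=0$, and for $S$ of size $n\ge1$ let
$$f_S=\theta(S)h_S,\qquad\theta(S)=\frac{g_n}{\max\{1/e,\ N_1(S)/n\}}\le1.$$
Fix $V$ of size $n+1$, and write $S=V-z_b$ and $S'=V-z_a$. The numbers of singletons in $S$ and $S'$ differ by at most two, so $|\theta(S)-\theta(S')|\le2e^2g_n/n$. Also,
$$|h_S(x_a)-h_{S'}(x_a)|\le\mathbf 1\{z_a\text{ is a singleton of }S\}+\mathbf 1\{z_b=(x_a,-y_a)\text{ and $z_b$ is a singleton of }V\}.$$
Multiply this inequality by $\theta(S)$. For each $b$, the first term sums over $a$ to at most $ng_n$. For each $a$, the second sums over $b$ to at most $eg_n$. The average over pairs of the difference in (3) is therefore at most $g_n(1+(e+2e^2)/n)\le\gamma'_n$.

Under $P_0$, the expected gap of bagging is $\mathbf E[\theta(\mathcal D(\mathbf r))\mathbf 1\{W_1\ge1\}]$. The ratio $\theta/g_m$ is bounded and tends to $e$ in probability, while $\mathbb P(W_1\ge1)\to1-1/e$. ■

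### 3.4 Bounds on the Performance of Bagging

Under the distribution-free assumptions, we may now use (4) for bagging with repetitions. If $\gamma_n=K/n$, we substitute $e(e-1)BK$ for $m\beta_m$. If $\gamma'_n=K/n$, we substitute $eBK$ for $m\beta'_m$.

Uniform stability needs no new idea. If deleting one copy from any multiset of size $n$ changes every prediction by at most $\gamma_n$, telescoping bounds the random uniform stability by $B\sum_{k=1}^m\mathbb P(W_1\ge k)\gamma_{m-k+1}$. These probabilities sum to one.

One might hope to assume only that the base algorithm generalizes under every distribution. Its expected gap is the difference of losses corresponding to (3), without the absolute value; this is a form of on-average stability (Shalev-Shwartz et al., 2010). The next theorem shows that the absolute value cannot be dropped.

**Theorem 8** *There are a constant $C$ and a base algorithm whose gap $G_n$ on $n$ i.i.d. points satisfies*
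$$|\mathbf EG_n|\le C/n\qquad\text{and}\qquad\mathbf EG_n^2\le C/n$$
*under every distribution, and which has the following property. When $x$ is uniform and $y=1$, the gap of its bootstrap-bagged version converges in $L^1$ to $1/(2e^2)$, uniformly in $T$.*

**Proof** Let $n_S(x)$ count the occurrences of the input $x$ in $S$. For $S$ of size $n\ge1$, put
$$v_k(S)=\frac1n\sum_{a:\,n_S(x_a)=k}y_a,\qquad g_1=v_2-v_3,\qquad g_2=v_2-v_1,$$
and let $g_k=0$ for all other $k\ge0$. Define $f_S(x)=g_{n_S(x)}(S)$ and $f_\emptyset=0$. The predictions lie in $[-1,1]$ because $\sum_k|v_k|\le1$. Adding, deleting or replacing one point changes $v_1,v_2,v_3$ by $O(1/n)$. All implied constants in this proof are absolute.

We have $1-R_{emp}=g_1v_1+g_2v_2$. For an i.i.d. sample $V$ of size $n+1$, exchangeability gives
$$\mathbf E[1-R_{gen}]=\mathbf E\,\frac1{n+1}\sum_ay_a\,g_{n_V(x_a)-1}(V-z_a)=\mathbf E[g_1v_2+g_2v_3]+O(1/n).$$
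Since $g_1(v_1-v_2)+g_2(v_2-v_3)=0$ identically, $\mathbf EG_n=O(1/n)$.

Now replace one training point by an independent copy. This changes $R_{emp}$ by $O(1/n)$. It changes $f_S$ by $O(1/n)$, except at the old and new inputs. At either of these inputs, the prediction can change only if the input occurs at most twice among the other $n-1$ points. If that input has probability $q$, the effect on $R_{gen}$ is at most $2q$. Since
$$\sup_{0\le q\le1}q^2\,\mathbb P(\mathrm{Bin}(n-1,q)\le2)=O(n^{-2}),$$
the mean squared change of $G_n$ is $O(n^{-2})$. The Efron–Stein inequality gives $\operatorname{Var}G_n=O(1/n)$.

Finally, let $x$ be uniform and $y=1$. Every bag predicts zero at a fresh input, so $R_{gen}=1$. The gap of bagging is the average over bags of $(g_1N_1+g_2N_2)/m$. In each bag, $(v_1,v_2,v_3)\to(1/e,1/e,1/(2e))$ and $N_1/m\to1/e$ in probability. Each term is bounded, so it converges in $L^1$ to $1/(2e^2)$. ■

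## 4. Stability under Other Resampling Schemes

We now let $W_1,\dots,W_m$ be independent with a common law $w$, which is then the limiting law. Online bagging, for example, uses Poisson multiplicities (Oza and Russell, 2001). Recall that $u_j=jw_j/\lambda$ is the limiting fraction of the bag occupied by points of multiplicity $j$.

**Definition 9 (Poissonian law)** *The law $w$ is Poissonian if there is a probability measure $\mu$ on $[0,\infty)$ such that*
$$u_j=\int e^{-t}\frac{t^{j-1}}{(j-1)!}\,\mu(dt)\qquad\text{for all }j\ge1.$$

In words, the number of other copies of a random element of the bag is mixed Poisson. Such representations of frequency counts are classical in species sampling (Good, 1953; Efron and Thisted, 1976).

If $W$ is Poisson with a random mean $\Lambda$, then $w$ is Poissonian, with $\mu$ the size-biased law of $\Lambda$. Laws supported on $\{0,1\}$ are Poissonian, with $\mu=\delta_0$. Every other Poissonian law has $w_j>0$ for all $j\ge1$.

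**Theorem 10** *Let the multiplicities be i.i.d. with law $w$, where $w$ has finite mean and $0<w_0<1$.*

*(a) If $w$ is not Poissonian, there is a base algorithm with distribution-free stabilities $\gamma_n,\gamma'_n\le Ce^{-cn}$ for which (6) holds under $P_0$. Here $C,c>0$ depend on $w$. In particular, the expected gap of bagging tends to $1-w_0$, uniformly in $T$.*

*(b) If $w$ is Poissonian, distribution-free stability $\gamma_n\to0$ implies $\beta_m\to0$, and distribution-free stability $\gamma'_n\to0$ implies $\beta'_m\to0$. Both limits are uniform in $P$ and $T$.*

*(c) If $w$ is Poissonian and the base algorithm has distribution-free hypothesis stability $K/n$, then*
$$\beta_m\le C_w\,\kappa(w)BK/m,\qquad C_w=2e/\sqrt{w_0}.$$
*If $w$ is itself mixed Poisson, we may take $C_w=1$, and the constant $\kappa(w)$ is then optimal.*

The proof is in Appendix B.

**Example 2 (Finite constants)** Poisson multiplicities of mean $\lambda$ have optimal constant $e^\lambda(e^\lambda-1)/\lambda$. If the Poisson means are standard exponential, as are the weights in the Bayesian bootstrap (Rubin, 1981), then $w_j=2^{-j-1}$ and the optimal constant is 8. In general $\kappa(w)\ge\lambda(1-w_0)/w_1^2$, which exceeds one whenever $w_{\ge2}>0$.

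**Example 3 (Complete failure)** A law with bounded support and $w_{\ge2}>0$ is not Poissonian. Part (a) therefore applies to double-or-nothing weights (Owen and Eckles, 2012). It also applies to Poisson multiplicities capped at any fixed $J\ge2$, however large.

**Example 4 (Preservation without a finite constant)** Let $W$ be Poisson with mean $\Lambda$, where $\mathbb P(\Lambda=4^k)=7\cdot8^{-k}$ for $k\ge1$. At $j=4^k/2$, the tail $w_{\ge j}$ is at least a constant times $j^{-3/2}$. Every value of $\Lambda$ is at most $j/2$ or at least $2j$, so $w_j$ is exponentially small in $j$. Hence $\kappa(w)=\infty$. Part (b) applies, but Theorem 5 rules out every finite constant.

## 5. Conclusions

For deterministic symmetric base algorithms with bounded predictions, the bagging bounds of Elisseeff et al. (2005) extend to repeated points once stability is required under every distribution. For the bootstrap, the asymptotically optimal costs are $e(e-1)$ and $e-1$, and adding bags does not reduce them. For the independent schemes of Section 4, the Poissonian condition decides whether stability is preserved at all.

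Our lower bounds concern stability and the gap of specially constructed algorithms. They do not show that the constants in the deviation inequality (4) are optimal. We have determined the optimal pointwise constant only for the ordinary bootstrap.

## Appendix A. Proof of Theorem 6

We compare two averages by routing one through the other and bounding the congestion. This idea comes from the comparison of Markov chains by flows (Sinclair, 1992; Diaconis and Saloff-Coste, 1993).

**Moves and their types.** Let $z_0,\dots,z_m$ be i.i.d. from $P$, where $z_0$ is the point that replaces $z_1$. Represent a multiset of these points by balls in $m+1$ cells. A *move* transfers one of $m$ balls, in either direction, between a test cell and another cell. Its *cost* is the expected absolute change of the prediction at the input of the test cell, where the expectation is over the points.

Consider the $m-1$ balls that stay in place. Let $\nu_k$ be the number of cells holding $k$ of them, and call $\nu=(\nu_k)_{k\ge0}$ their *profile*. Let $i$ and $j$ be their numbers in the test cell and in the other cell. By exchangeability of the points, the cost depends only on the *type* $(\nu,i,j)$. Denote it by $d(\nu,i,j)$.

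When $m-1$ balls are thrown uniformly into $m+1$ cells, the profile $\nu$ has probability
$$\Pi(\nu)=\frac{(m+1)!\,(m-1)!}{(m+1)^{m-1}\prod_k\nu_k!\,(k!)^{\nu_k}}.\tag{11}$$
Applying (3) with $n=m$ to the empirical distribution of $z_0,\dots,z_m$, and averaging over the points, gives
$$\sum_{\nu,i,j}A(\nu,i,j)\,d(\nu,i,j)\le\gamma'_m,\qquad A(\nu,i,j)=\Pi(\nu)\,\frac{\nu_i(\nu_j-\mathbf 1\{i=j\})}{(m+1)^2}.\tag{12}$$

A bootstrap bag has $m$ balls in cells $1,\dots,m$. Take cell 1 as the test cell, and suppose it holds $k$ balls. To bound (1), we must transfer these balls to cell 0. We choose a sequence of moves that does so, independently of the points. The *load* of a type is its expected number of uses. If every load is at most $\rho$ times the corresponding $A$, then (12) and the triangle inequality give $\beta'_m\le\rho B\gamma'_m$.

**The direct route.** Transfer the $k$ balls one at a time. This uses each pair $(i,j)$ with $i+j+1=k$ once. In both the load and $A$, the other $m-1$ cells hold $m-k$ uniformly thrown balls. The probability of their profile therefore cancels, and the ratio of the load to $A$ is
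$$\frac{\binom mk(m-1)^{m-k}m^{-m}}{\frac m{m+1}\,\frac{(m-1)!}{i!\,j!\,(m-k)!}\,(m-1)^{m-k}(m+1)^{-(m-1)}}
=\Big(1+\frac1m\Big)^m\frac{i!\,j!}{(i+j+1)!}\le\frac{e\,i!\,j!}{(i+j+1)!}.\tag{13}$$
This is at most $e$, which proves the first claim. It can exceed $e-1$ only for $(i,j)=(0,0)$, that is, for $k=1$.

**Detours.** For $i\ge1$, define
$$\sigma_i=\frac1{i!}\Big(e-1-\frac e{i+1}\Big)>0,\qquad\tau_i=\sum_{l\ge i}\sigma_l=\frac{e-1}{i!}-\sum_{l>i}\frac1{l!}.$$
Since $\tau_1=1$, the sequence $\sigma$ is a probability distribution. Let $q_1=2/3$, $q_2=1/3$, and $q_j=0$ otherwise. Independently draw $I$ and $J_1$ from $\sigma$, and $J_2,J_3,\dots$ from $q$.

When $k=1$, a *detour* selects distinct helper cells holding $J_1+1,\dots,J_I+1$ balls and makes the following moves.

1. For $l=1,\dots,I$, move a ball from helper $l$ to cell 1. This uses the pair $(l,J_l)$.
2. Move a ball from cell 1 to cell 0. This uses $(I,0)$.
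3. For $l=I,\dots,1$, move a ball from cell 1 to helper $l$. This uses $(l-1,J_l)$.

The final configuration is the same as after the direct move. Let $t(i,j)$ be the expected number of occurrences of $(i,j)$ in this list. Then $t(0,0)=0$, and for $j\ge1$,
$$t(j,0)=t(0,j)=\sigma_j,\qquad t(1,j)=\sigma_j+\tau_2q_j,\qquad t(i,j)=(\tau_i+\tau_{i+1})q_j\quad(i\ge2).$$
We claim that
$$\frac{e\,i!\,j!}{(i+j+1)!}+i!\,j!\,t(i,j)\le e-1\qquad\text{for }(i,j)\ne(0,0).\tag{14}$$

- If exactly one index is zero, equality holds by the definition of $\sigma$.
- If $i=1$ and $j\ge1$, the left side is $e-1-e/(j+2)+\tau_2\,j!\,q_j$. The last term vanishes for $j>2$. For $j\le2$ it is at most $2/3<e/4\le e/(j+2)$.
- If $i\ge2$ and $j\ge1$, then $i!(\tau_i+\tau_{i+1})\le e-1+(e-2)/(i+1)<2$. The left side is at most $e/12+4/3<e-1$.

**Accounting for profiles.** Fix an integer $L\ge2$ with $\mathbb P(I\le L,\ J_1\le L)\ge1-\varepsilon$. Call $\nu$ *typical* if
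$$|\nu_l/m-e^{-1}/l!|\le\eta\qquad\text{for }0\le l\le L+1,$$
where $\eta>0$ will depend only on $L$ and $\varepsilon$. For small $\eta$ and large $m$, a typical profile contains enough helpers for every detour with $I,J_1\le L$.

Fix the parameters of such a detour and one of its steps, which uses a pair $(i,j)$. If the direct move has profile $\nu$, this step has profile $\nu+\Delta$. The vector $\Delta$ does not depend on $\nu$. It is supported on $\{0,\dots,L+1\}$, its entries are bounded in terms of $L$, and $\sum_l\Delta_l=0$. By (11),
$$\frac{\Pi(\nu)}{\Pi(\nu+\Delta)}=\prod_l\frac{(\nu_l+\Delta_l)!}{\nu_l!}(l!)^{\Delta_l}=1+O_L(\eta+1/m)$$
for typical $\nu$, because $\nu_l\,l!=(m/e)(1+O_L(\eta))$ and the powers of $m/e$ cancel. By (12), we can therefore choose $\eta$ so that, for large $m$,
$$A(\nu,0,0)\le(1+\varepsilon)\,i!\,j!\,A(\nu+\Delta,i,j).\tag{15}$$

**The final routing.** If $k\ge2$, use the direct route. If $k=1$ and the profile is typical, attempt a detour with probability $1/e$. Carry it out if $I,J_1\le L$, and in all other cases move directly. Bags with $k=1$ and an atypical profile are handled separately below.

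By (13), the probability that $k=1$ with profile $\nu$ is at most $eA(\nu,0,0)$. The remaining load of type $(\nu,0,0)$ is thus at most $(e-1+\varepsilon)A(\nu,0,0)$.

The probability of attempting a detour from $\nu$ is at most $A(\nu,0,0)$. For fixed parameters and a fixed step, the map $\nu\mapsto\nu+\Delta$ is injective. Summing (15) over steps and averaging over parameters, we find that detours add at most
$$(1+\varepsilon)\,i!\,j!\,t(i,j)\,A(\nu',i,j)$$
to the load of any type $(\nu',i,j)$. By (13) and (14), every total load is at most $(1+\varepsilon)(e-1)$ times the corresponding $A$.

The bags set aside contribute at most $2e\,\Pi(\nu\text{ is atypical})$ to the expectation in (1). Under $\Pi$ we have $\mathbf E\nu_l/m\to e^{-1}/l!$, and moving one ball changes $\nu_l$ by at most two. The bounded differences inequality (McDiarmid, 1989) bounds this contribution by $e^{-cm}$ for large $m$. ■

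## Appendix B. Proof of Theorem 10

**Part (a).** Write $\pi_t(k)=e^{-t}t^k/k!$ and $\pi_\infty(k)=0$. Let $\mathcal C_J$ be the convex hull of the compact curve
$$\{(\pi_t(0),\dots,\pi_t(J-1)):t\in[0,\infty]\}.$$
Suppose that $(u_1,\dots,u_J)\in\mathcal C_J$ for every $J$. The representing probability measures on $[0,\infty]$ have a weakly convergent subsequence, whose limit represents every $u_j$. This limit has no mass at infinity, because $\sum_ju_j=1$. So $w$ would be Poissonian.

Hence, for some $J$, the vector $u=(u_1,\dots,u_J)$ is at a positive distance $3\eta$ from $\mathcal C_J$ in the maximum norm. For $S$ of size $n\ge1$, let $U(S)=(jN_j(S)/n)_{j\le J}$. Define $f_S=\varphi_S$ if $\|U(S)-u\|_\infty\le\eta$. In all other cases, including $S=\emptyset$, let $f_S=0$.

If $S$ is i.i.d. from any $Q$, then
$$\mathbf EU_j(S)=\mathbf E_{z\sim Q}\,\mathbb P\big(\mathrm{Bin}(n-1,Q\{z\})=j-1\big).$$
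For fixed $j$, the difference between $\mathbb P(\mathrm{Bin}(n-1,p)=j-1)$ and $\pi_{(n-1)p}(j-1)$ tends to zero uniformly in $p$. Indeed, for $p\le n^{-2/3}$ it is at most $np^2$ by Le Cam's inequality, and for larger $p$ both terms tend to zero uniformly. So for large $n$ and all $Q$, the vector $\mathbf EU(S)$ is within $\eta$ of $\mathcal C_J$. It is therefore at least $2\eta$ from $u$.

Replacing one point changes each $U_j$ by at most $2J/n$. The bounded differences inequality gives, for large $n$,
$$\mathbb P(f_S\ne0)\le2J\exp\big(-\eta^2n/(2J^2)\big).$$
Both (2) and (3) are thus at most $Ce^{-cn}$, uniformly in $Q$.

Under $P_0$, the law of large numbers gives $U(\mathcal D(\mathbf r))\to u$ and $U(\mathcal D^{\setminus1}(\mathbf r))\to u$ in probability. Example 1 now yields (6).

**An inequality for mixtures.** Call a random multiset $V$ *conditionally i.i.d.* if, given some random pair $(Q,N)$, it consists of $N$ i.i.d. draws from $Q$. Summing (2) over pairs gives, for any set of integers $\mathcal N$,
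$$\mathbf E\Big[\mathbf 1\{N\in\mathcal N\}\sum_{a\ne b}|f_{V-z_a}(x_a)-f_{V-z_a-z_b}(x_a)|\Big]\le\mathbf E\big[\mathbf 1\{N\in\mathcal N\}\,N(N-1)\gamma_{N-1}\big].\tag{16}$$
Terms with $N\le1$ are zero. The analogous inequality follows from (3).

**Part (c).** Let $z_0,z_1,\dots$ be i.i.d. from $P$, with independent multiplicities $W_0,W_1,\dots$ of law $w$. Call each term $W_iz_i$ a *cluster*. With the background $R=\sum_{i=2}^mW_iz_i$, put
$$c_j=\mathbf E|f_{R+jz_1}(x_0)-f_{R+(j-1)z_1}(x_0)|.$$
Telescoping in (1) gives
$$\beta_m\le B\sum_{j\ge1}w_{\ge j}\,c_j\le\frac{B\kappa(w)}\lambda\;w_1\sum_{j\ge1}jw_jc_j.\tag{17}$$
The second step uses that, for a Poissonian law and $j\ge1$, $w_{\ge j}>0$ implies $w_j>0$.

Suppose first that $W_i$ is Poisson with a random mean $\Lambda_i$. Then $V=\sum_{i=0}^mW_iz_i$ is conditionally i.i.d., with $Q$ proportional to $\sum_i\Lambda_i\delta_{z_i}$. In (16), keep only the pairs in which $a$ belongs to a cluster of size one. With $\gamma_n=K/n$, this gives
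$$(m+1)m\,w_1\sum_jjw_jc_j\le K\,\mathbf EN=K(m+1)\lambda.$$
By (17), $\beta_m\le\kappa(w)BK/m$. Theorem 5 shows that this constant is optimal.

For a general Poissonian law, put $n=m-1$ and $V=\sum_{i=1}^HW_iz_i$, where $H$ is an independent Poisson variable of mean $n$. The clusters of each size $j\ge1$ form independent Poisson processes with intensities $nw_jP$.

We claim that $V$ is conditionally i.i.d. Take a Poisson process of pairs $(t,z)$, with $t>0$, of intensity $n\lambda t^{-1}\mu(dt)P(dz)$. Form the random measure
$$\xi=\sum_{(t,z)}t\,\delta_z+n\lambda\,\mu(\{0\})P.$$
Its expected mass is $n\lambda$, so it is almost surely finite. A Poisson process with intensity $\xi$ is conditionally i.i.d. In that process, each pair $(t,z)$ produces a Poisson number of copies of $z$ with mean $t$, and the last term of $\xi$ produces clusters of size one. By the marking theorem, the clusters of each size $j$ form independent Poisson processes with intensities
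$$\frac{n\lambda}j\int\pi_t(j-1)\,\mu(dt)\;P=nw_jP.$$
This process has the law of $V$, which proves the claim.

Define $\tilde c_j$ like $c_j$, with an independent copy of $V$ as the background. The identity $\mathbf E[H(H-1)g(H-2)]=n^2\,\mathbf Eg(H)$ and (16) give
$$n^2w_1\sum_jjw_j\tilde c_j\le Kn\lambda.\tag{18}$$
The two backgrounds have the same law given their number $k$ of nonempty clusters. This number is $\mathrm{Bin}(n,1-w_0)$ for $R$, and is Poisson with the same mean for $V$. For $k\le n$, the ratio of the two probabilities is
$$\frac{\pi_{nw_0}(n-k)}{\pi_n(n)}\le\frac e{\sqrt{w_0}},$$
by the standard bounds $\sup_k\pi_t(k)\le t^{-1/2}$ and $\pi_n(n)\ge1/(e\sqrt n)$. Hence $c_j\le e\tilde c_j/\sqrt{w_0}$. Combining this with (17), (18) and $n\ge m/2$ proves (c).

**Part (b).** Use the same $V$ in (16), with $\mathcal N=\{N:N\le2\lambda m\}$. If $\gamma_n\to0$, the right side is $o(m^2)$.

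Fix $j\ge1$ with $w_j>0$, and keep only the pairs in which $a$ and $b$ lie in distinct clusters of sizes 1 and $j$. This shows that $\tilde c_j$, restricted to backgrounds of size at most $2\lambda m-j-1$, tends to zero. The excluded backgrounds have vanishing probability by the law of large numbers, and predictions are bounded. So $\tilde c_j\to0$, and the comparison of backgrounds gives $c_j\to0$. For every $J$,
$$\beta_m\le B\Big(\sum_{j\le J}w_{\ge j}\,c_j+2w_{\ge J+1}\Big).$$
Letting $m\to\infty$ and then $J\to\infty$ proves that $\beta_m\to0$.

For pointwise stability, put
$$c'_{i,j}=\mathbf E|f_{R+(i+1)z_1+jz_0}(x_1)-f_{R+iz_1+(j+1)z_0}(x_1)|.$$
In the analogue of (16), keep the pairs in which $a$ and $b$ lie in distinct clusters of sizes $i+1$ and $j+1$. Their coefficient is $n^2(i+1)w_{i+1}(j+1)w_{j+1}$, which is positive whenever $w_{i+j+1}>0$. For such $i$ and $j$, the same argument gives $c'_{i,j}\to0$ when $\gamma'_n\to0$. Replacing the copies of $z_1$ one at a time yields
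$$\beta'_m\le B\Big(\sum_{k=1}^Jw_k\sum_{i+j=k-1}c'_{i,j}+2w_{\ge J+1}\Big),$$
and we conclude as before. None of these estimates depends on $P$ or $T$. ■

## References

[1] Barber, R. F., and Samworth, R. J. (2026), "Algorithmic stability via ensembling", arXiv:2609.10428.

[2] *Bootstrap Methods: Algorithmic Stability and Risk Bounds* (2026), preprint, arXiv:2612.09341.

[3] Breiman, L. (1996), "Bagging predictors", *Machine Learning*, 24:123–140.

[4] Christmann, A., and Lei, Y. (2024), "Bootstrap SGD: algorithmic stability and robustness", preprint.

[5] Devroye, L., and Wagner, T. (1979), "Distribution-free performance bounds for potential function rules", *IEEE Transactions on Information Theory*, 25:601–604.

[6] Diaconis, P., and Saloff-Coste, L. (1993), "Comparison theorems for reversible Markov chains", *Annals of Applied Probability*, 3:696–730.

[7] Efron, B., and Thisted, R. (1976), "Estimating the number of unseen species: how many words did Shakespeare know?", *Biometrika*, 63:435–447.

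[8] Efron, B., and Tibshirani, R. (1997), "Improvements on cross-validation: the .632+ bootstrap method", *Journal of the American Statistical Association*, 92:548–560.

[9] Elisseeff, A., Evgeniou, T., and Pontil, M. (2005), "Stability of randomized learning algorithms", *Journal of Machine Learning Research*, 6:55–79.

[10] Good, I. J. (1953), "The population frequencies of species and the estimation of population parameters", *Biometrika*, 40:237–264.

[11] McDiarmid, C. (1989), "On the method of bounded differences", in *Surveys in Combinatorics*, 148–188, Cambridge University Press.

[12] Owen, A. B., and Eckles, D. (2012), "Bootstrapping data arrays of arbitrary order", *Annals of Applied Statistics*, 6:895–927.

[13] Oza, N. C., and Russell, S. (2001), "Online bagging and boosting", *Artificial Intelligence and Statistics*.

[14] Rubin, D. B. (1981), "The Bayesian bootstrap", *Annals of Statistics*, 9:130–134.

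[15] Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2010), "Learnability, stability and uniform convergence", *Journal of Machine Learning Research*, 11:2635–2670.

[16] Sinclair, A. (1992), "Improved bounds for mixing rates of Markov chains and multicommodity flow", *Combinatorics, Probability and Computing*, 1:351–370.

[17] Soloff, J. A., Barber, R. F., and Willett, R. (2024), "Bagging provides assumption-free stability", *Journal of Machine Learning Research*, 25; arXiv:2301.12600.
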